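# The Limits of Couplings in Self-Normalized Importance Sampling for Product and Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-normalized importance sampling (SNIS) estimates an expectation by a ratio of two averages. Branchini and Elvira (2024) proposed to couple the two samples, and showed that a coupling can turn an infinite asymptotic variance into a finite one. We determine how much any coupling can achieve for a product of $d$ identical problems with a nonnegative test function, when the normalized numerator and denominator weights have different laws. For all large $d$, no coupling improves the tail index of the weights. If that index is below two, every coupling therefore has infinite asymptotic variance. In the example of Branchini and Elvira this already happens at $d=2$. For weights with finite variance, the best coupling improves on independent sampling by a factor $e^{o(d)}$. With a moment of order above two the factor is at most polynomial, and under a smoothness condition we find its exact asymptotics. Constructions show that these limits are sharp. In particular, at tail index exactly two, a coupling can restore finite variance in every dimension. Finally, for Gaussian targets and proposals with tail index below two and a nondegeneracy condition, the least variance is either zero or infinite.

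## 1 Introduction

An expectation under an unnormalized density is a ratio of two integrals, and each integral can be estimated with its own proposal (Rainforth et al. 2020). The generalized SNIS estimator of Branchini and Elvira (2024) also makes the two samples dependent, so that their errors can cancel. Its most striking property is that the cancellation can give a finite asymptotic variance when both averages have infinite variance.

Importance sampling mostly fails for two reasons: the weights are heavy tailed, or their variance grows exponentially with the dimension. We ask how far a coupling can repair these failures. We allow every joint distribution with the given marginals, however costly it is to find or sample, so our lower bounds apply to any method of learning a coupling.

**Connections with existing work.** The closest lower bound we know is the Cauchy–Schwarz bound of Branchini and Elvira (2024, Appendix S2), the squared difference between the standard deviations of the two weights. It requires finite variances and vanishes when they agree. It is therefore silent in the cases where a coupling has most to offer. The optimal coupling of two real variables is classical (Whitt 1976), and our task is to evaluate its cost.

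Product models are the standard setting for the curse of dimension in importance sampling (Bengtsson et al. 2008; Agapiou et al. 2017). The sample size results of Chatterjee and Diaconis (2018), sharpened by Block and Shetty (2026) and Beh et al. (2026), concern a single proposal. Owen (2025) approaches zero variance by changing the estimator and the proposals, both of which we keep fixed.

Our tools are classical. We use theorems of Landau and Puiseux, Edgeworth expansions, and Stieltjes' functions with vanishing moments (see Heyde 1963). Rates governed by the first unmatched cumulant or moment also occur in the entropic central limit theorem (Bobkov et al. 2013) and for smoothed Wasserstein distances (Chen and Niles-Weed 2022).

**Contributions.** The first three concern product models with a nonnegative test function and weights of different laws.

- We prove that a coupling can improve the tail index in only finitely many dimensions. No regularity of the tails is assumed.
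- We prove that no coupling changes the exponential growth rate of the variance. With more than two moments and a smoothness condition, we give the exact gain of the best coupling, including its constant.
- We match each of these bounds with a construction.
- We show that Gaussian couplings can miss the entire available gain. We also prove a zero–infinity law for Gaussian models, which covers case deletion in linear regression.

**Paper structure.** Section 1.1 defines the problem. Section 2 states the lower bounds and the matching examples. Section 3 treats Gaussian couplings and Gaussian models, and Section 4 concludes. Proofs are in the Appendix.

**Notation and standing assumptions.** Let $\pi$ be a density on a Euclidean Borel set, let $\varphi\ge0$, and let $I=\mathbb E_\pi\varphi\in(0,\infty)$. Put $q_1^\star=\varphi\pi/I$ and $q_2^\star=\pi$. The proposals satisfy $q_i^\star\ll q_i$. A *coupling* is any joint law of $(x_1,x_2)$ with marginals $q_1,q_2$. Constants may depend on the model, but not on $d$ or the coupling unless indicated.

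### 1.1 Generalized SNIS and its optimal coupling

The normalized weights
$$X=\frac{q_1^\star(x_1)}{q_1(x_1)},\qquad Y=\frac{q_2^\star(x_2)}{q_2(x_2)}$$
are nonnegative and have mean one. For $N$ independent pairs from a coupling, the generalized SNIS estimator $\widehat I^N$ satisfies
$$\frac{\widehat I^N}{I}-1=\frac{\sum_{n\le N}(X^{(n)}-Y^{(n)})}{\sum_{n\le N}Y^{(n)}}.\tag{1.1}$$
Its relative asymptotic variance is $\mathbb V=\mathbb E(X-Y)^2\in[0,\infty]$. We write $\mathbb V^\star$ for the infimum over all couplings and $\mathbb V^{\rm ind}$ for the value under independence.

The *sorted coupling* evaluates the quantile functions of $X$ and $Y$ at a common uniform variable, then draws each $x_i$ from $q_i$ conditionally on its weight. It attains $\mathbb V^\star$ when the second moments are finite (Whitt 1976). If $X$ and $Y$ have the same law, it gives $X=Y$ and the estimator is exact. All remaining cases fall under the following assumption.

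**Assumption (A).** The laws of $X$ and $Y$ differ.

#### A motivating class of examples

**Example 1.1 (Product models).** The model with $d$ blocks has target $\pi^{\otimes d}$, test function $\varphi^{\otimes d}$ and proposals $q_i^{\otimes d}$. It idealizes the estimation of a joint predictive density for $d$ independent groups. Its weights $X_d$ and $Y_d$ are products of $d$ independent copies of $X$ and of $Y$. The coupling need not factorize: it may mix all the blocks and change with $d$. We write $\mathbb V_d^\star$ and $\mathbb V_d^{\rm ind}$ for the two variances. When they are finite, the gain of the best coupling is
$$G_d=\mathbb V_d^{\rm ind}/\mathbb V_d^\star .$$

## 2 Limits on what a coupling can achieve

Define the tail index
$$\kappa=\sup\{s:\mathbb EX^s+\mathbb EY^s<\infty\}\in[1,\infty].$$
For Pareto tails, $1/\kappa$ is the shape parameter used to diagnose importance samplers (Vehtari et al. 2024). Define also the Mellin transforms
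$$f(z)=\mathbb EX^z,\qquad g(z)=\mathbb EY^z,$$
with $0^z=0$, and put $m(s)=\max\{f(s),g(s)\}$ for real $s>0$.

Both transforms are analytic on $0<\operatorname{Re}z<\kappa$ and determine the laws of the weights. Under (A), the zeros of $f-g$ in this strip are therefore isolated. We call a function *regular at $\kappa$* if it agrees, on some interval $(\kappa-\eta,\kappa)$, with a function analytic at $\kappa$.

No coupling can alter $f-g$, and this gives the following constraint.

**Proposition 2.1.** Let $p>1$ and $p'=p/(p-1)$. Every coupling has the following properties.

(i) If $s=\operatorname{Re}z>1$ and $m((s-1)p')<\infty$, then
$$\mathbb E|X^z-Y^z|\le|z|\,\|X-Y\|_p\,\{2m((s-1)p')\}^{1/p'}.\tag{2.1}$$

(ii) If $p>\kappa$ and $\mathbb E|X-Y|^p<\infty$, then $f-g$ is regular at $\kappa$.

The product model has the same tail index, and its transforms are $f^d$ and $g^d$. We put $F_d=f^d-g^d$ and note that
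$$|F_d(s)|\ge|f(s)-g(s)|\,m(s)^{d-1},\qquad 0<s<\kappa.\tag{2.2}$$

### 2.1 From infinite to finite asymptotic variance

Under every coupling, $X_d-Y_d$ has finite moments of all orders below $\kappa$. Our first theorem says that in high dimension no coupling raises this threshold.

**Theorem 2.2 (The tail index cannot be improved).** Assume (A) and $\kappa<\infty$. There is $d_0$ such that, for every $d\ge d_0$ and every coupling,
$$\mathbb E|X_d-Y_d|^p=\infty\qquad\text{for all }p>\kappa .$$
In particular, if $\kappa<2$, then $\mathbb V_d^\star=\infty$ for all $d\ge d_0$.

The proof is in Appendix S1. The theorem also fixes the rate of convergence. Suppose $\kappa<2$ and $d\ge d_0$. By (1.1) and the Marcinkiewicz–Zygmund strong law, $N^{1-1/p}$ times the error is almost surely unbounded for $\kappa<p<2$, and tends to zero for $1\le p<\kappa$. Every coupling thus has the same convergence exponent, $1-1/\kappa$, as independent sampling.

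**Example 2.3.** Branchini and Elvira (2024, Appendix S2.3) obtain finite variance for
$$X=(T+\varepsilon)/\mathbb ET,\qquad Y=T/\mathbb ET.$$
Here $\mathbb P(T>t)=t^{-\kappa}$ for $t\ge1$, with $1<\kappa<2$, and $\varepsilon$ is an independent uniform variable on $[-1/2,1/2]$. As $s\uparrow\kappa$, we have $m(s)\to\infty$. By dominated convergence and strict convexity,
$$f(s)-g(s)\to(\mathbb ET)^{-\kappa}\,\mathbb E[(T+\varepsilon)^\kappa-T^\kappa]>0.$$
By (2.2), $F_d$ is not regular at $\kappa$ for any $d\ge2$. Hence *two independent copies of this example have infinite asymptotic variance under every coupling*.

In general $d_0$ cannot be bounded in terms of $\kappa$, and the condition $\kappa<2$ cannot be weakened to infinite variance.

**Theorem 2.4 (Sharpness under infinite variance).**

(a) For every $\kappa\in(1,2)$ and integer $D\ge1$, some model with tail index $\kappa$ satisfies (A) and has $\mathbb V_d^\star<\infty$ exactly when $d\le D$. For those $d$, the sorted coupling makes $X_d-Y_d$ bounded.

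(b) Some model with $\kappa=2$ and $\mathbb EX^2=\mathbb EY^2=\infty$ satisfies (A) and has $\mathbb V_d^\star<\infty$ for every $d$.

### 2.2 The gain of the optimal coupling

Independent sampling has variance $\mathbb V_d^{\rm ind}=f(2)^d+g(2)^d-2$. No coupling improves its exponential rate.

**Theorem 2.5 (The growth rate cannot be improved).** Under (A) alone,
$$\lim_{d\to\infty}(\mathbb V_d^\star)^{1/d}=\max\{\mathbb EX^2,\mathbb EY^2\}\in(1,\infty].$$
In particular, $G_d=e^{o(d)}$ when both second moments are finite.

When $\kappa>2$ we can be more precise. Put
$$\Lambda_1(t)=\log f(2+t),\qquad\Lambda_2(t)=\log g(2+t).$$
Let $\mu_1$ be the law of $\log X$ under the tilted measure $X^2\,d\mathbb P/f(2)$, and define $\mu_2$ from $Y$ in the same way. For $j\ge1$, the $j$th cumulant of $\mu_i$ is $\Lambda_i^{(j)}(0)$. Under (A), there is a least integer $k\ge0$ such that
$$\Delta:=\Lambda_1^{(k)}(0)-\Lambda_2^{(k)}(0)\ne0.$$
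It is the order to which $f-g$ vanishes at $2$. Write $\sigma_i^2=\Lambda_i''(0)$, and write $\sigma^2$ for the common value when $k\ge3$.

**Theorem 2.6 (Exact gain).** Assume (A) and $\kappa>2$.

(i) If $k\le1$, then $G_d=1+O(e^{-cd})$ for some $c>0$. If $k\ge2$, then $G_d=O(d^{k-2})$.

(ii) Suppose also that some convolution power of each $\mu_i$ has a bounded density. If $k=2$, then
$$G_d\to\Bigg(1-\sqrt{\frac{2\sigma_1\sigma_2}{\sigma_1^2+\sigma_2^2}}\Bigg)^{-1}.$$
If $k\ge3$, then
$$G_d\sim\frac{8\,k!\,\sigma^{2k}}{\Delta^2}\,d^{\,k-2}.$$

So when $\kappa>2$, an unbounded gain needs three exact equalities between the two importance sampling problems. Under the smoothness condition, each further equality is worth one more factor of $d$. For $k=1$ the Cauchy–Schwarz bound is zero, yet the best coupling removes only an exponentially small fraction of the variance.

**Theorem 2.7 (Sharpness under finite variance).**

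(a) Every $k\ge2$ occurs in a model that satisfies the assumptions of Theorem 2.6(ii) and has weights bounded above and away from zero.

(b) For every sequence $\epsilon_d\to0$, some model with finite second moments satisfies (A) and has $G_d\ge e^{\epsilon_dd}$ for all large $d$.

Theorem 2.5 is proved in Appendix S1, Theorem 2.6 in Appendix S2, and Theorems 2.4 and 2.7 in Appendix S3. Table 1 collects the results.

**Table 1.** The best coupling in product models under (A).

| Weights | Limit for all models | Attained by some model |
|---|---|---|
| $\kappa<2$ | $\mathbb V_d^\star=\infty$ for large $d$ | $\mathbb V_d^\star<\infty$ up to any given $D$ |
| $\kappa=2$, infinite variance | $(\mathbb V_d^\star)^{1/d}\to\infty$ | $\mathbb V_d^\star<\infty$ for all $d$ |
| finite variance | subexponential gain | gain above any given subexponential sequence |
| $\kappa>2$ | at most polynomial gain | gain of any integer degree |

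**Remark 2.8 (Signed test functions).** A change of sign leaves less room for cancellation. Suppose $I\neq0$ and $X=\varphi\pi/(Iq_1)$ takes both signs. Put $a_\pm=\mathbb E(X_\pm)^p>0$. Since $Y_d\ge0$,
$$\mathbb E|X_d-Y_d|^p\ge\mathbb E[|X_d|^p;X_d<0]=\sum_{j\text{ odd}}\binom dj a_-^j a_+^{d-j}.$$
For $d\ge2$, the left side is finite only if $X$, and hence $Y$, has a finite $p$th moment. The sum is then $(\tfrac12+o(1))\mathbb E|X_d|^p$. Taking $p=2$ and using the triangle inequality gives $G_d=O(1)$.

## 3 Applications

**Gaussian couplings.** For one-dimensional blocks, the multivariate normal coupling of Branchini and Elvira (2024, Section 2.4) draws jointly Gaussian vectors $Z,Z'\in\mathbb R^d$ with standard marginals and an arbitrary cross-covariance matrix. It maps them to the proposals by coordinatewise quantile transforms. Their neural mixture coupling is a mixture of such laws.

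**Theorem 3.1.** Assume (A), with one-dimensional blocks and weights bounded above and away from zero. There is $c>0$ such that, for every $d$, every Gaussian coupling and every mixture of Gaussian couplings satisfies
$$\mathbb E(X_d-Y_d)^2\ge(1-2e^{-cd})\,\mathbb V_d^{\rm ind}.$$

In the models of Theorem 2.7(a), these couplings gain a factor of at most $1+o(1)$, while the sorted coupling gains a factor of order $d^{k-2}$. The theorem does not address the Student-$t$ couplings or the conditional rotations of the same paper.

**Gaussian models and case deletion.** For Gaussian models, the obstruction behind Theorem 2.2 needs neither a product structure nor a large dimension.

**Theorem 3.2 (Zero–infinity law).** Let $q_1^\star,q_2^\star,q_1,q_2$ be nondegenerate Gaussian densities on $\mathbb R^n$. For one $i\in\{1,2\}$, choose affine coordinates in which
$$q_i=\mathcal N(0,I_n),\qquad q_i^\star=\mathcal N(\theta,\operatorname{diag}(\lambda_1,\dots,\lambda_n)).$$
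Suppose that $\lambda_{\max}=\max_j\lambda_j>2$. Suppose also that either $\lambda_{\max}$ has odd multiplicity, or $\theta_j\ne0$ for some $j$ with $\lambda_j=\lambda_{\max}$.

Then $\mathbb V^\star=0$ if $X$ and $Y$ have the same law, and $\mathbb V^\star=\infty$ otherwise. Equal laws require the eigenvalues $\lambda_j$ of the two pairs $(q_i^\star,q_i)$ to coincide, with multiplicities.

Both theorems are proved in Appendix S4.

As an illustration, take Gaussian linear regression with a Gaussian prior and known noise variance $v$, and estimate the predictive density of one held-out observation. Then $q_1^\star$ is the full posterior, with covariance $\Sigma$, and $q_2^\star$ is the case-deleted posterior. The usual proposal $q_2$ is the full posterior.

If the observation has covariate vector $w$ and leverage $\ell=w^{\mathsf T}\Sigma w/v$, then $\lambda_{\max}=1/(1-\ell)$ is a simple eigenvalue. The denominator weight has infinite variance for $\ell>1/2$, a phenomenon studied by Peruggia (1997). By Theorem 3.2, no Gaussian $q_1$ and no coupling can repair this, unless $q_1$ is mismatched in just the way that makes the two weight laws identical.

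## 4 Discussion & conclusions

In product models with a nonnegative test function, there are two regimes. If the two weights have the same law, a coupling removes all the error. Otherwise the exponential growth rate of the variance, and for large $d$ the tail index, are those of independent sampling. To improve either one within generalized SNIS, the marginals must change.

These results leave room for useful gains in moderate dimension, such as those reported by Branchini and Elvira (2024). Apart from Proposition 2.1 and Theorem 3.2, they concern a mismatch that is repeated in every block. We have not treated dependent blocks, numerators and denominators that differ in only a few blocks, or dependence across the $N$ pairs.

## Appendix

## S1 Lower bounds from Mellin transforms

**Proof of Proposition 2.1.** For $x,y\ge0$ and $s=\operatorname{Re}z>1$, integrating the derivative of $t\mapsto t^z$ gives
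$$|x^z-y^z|\le|z|\,|x-y|\max(x,y)^{s-1}.$$
Hölder's inequality yields (2.1).

For (ii), note that $1+\kappa/p'=\kappa+1-\kappa/p>\kappa$. Fix $s_0\in(\kappa,1+\kappa/p')$. On $0<\operatorname{Re}z<s_0$,
$$|X^z-Y^z|\le2+X+Y+|z|\,|X-Y|\{1+\max(X,Y)^{s_0-1}\}.$$
The right side is integrable by Hölder's inequality, because $(s_0-1)p'<\kappa$. So $\mathbb E[X^z-Y^z]$ is analytic on this strip, and it equals $f-g$ for $\operatorname{Re}z<\kappa$. ∎

We use two classical theorems.

- *Landau* (Widder 1941, Chapter II, Theorem 5b). If $\nu$ is a positive measure on $[0,\infty)$ and $\int e^{zu}\nu(du)$ has a finite abscissa of convergence, then the transform is singular at that real point. The contribution to $f+g$ from weights below one is analytic for $\operatorname{Re}z>0$. Hence $f+g$ is not regular at $\kappa$.
- *Puiseux* (see Nowak 2000). Consider a polynomial of positive degree whose coefficients are convergent power series in $t$. After a substitution $t=\tau^n$, it splits into linear factors whose roots are meromorphic in $\tau$ at $0$.

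**Proof of Theorem 2.2.** Suppose the conclusion fails. By Proposition 2.1(ii), $F_d$ is regular at $\kappa$ for all $d$ in an infinite set $\mathcal D$. Since $f,g>0$ on $(0,\kappa)$, (A) implies that no $F_d$ vanishes identically near $\kappa$. We will show that $f+g$ is regular at $\kappa$, contradicting Landau's theorem.

*Step 1: the singularities are algebraic.* Take $a<b$ in $\mathcal D$. Computing $f^{ab}$ in two ways shows that $g$ is a root of
$$(y^a+F_a)^b-(y^b+F_b)^a.$$
This polynomial in $y$ has coefficients regular at $\kappa$, and its leading term $bF_a\,y^{a(b-1)}$ is not identically zero.

By Puiseux's theorem, $g(\kappa-\tau^n)$ equals one of finitely many meromorphic functions at each small $\tau>0$. All these functions are analytic on an interval $(0,\tau_0)$, so one of the equalities holds throughout it. The same argument applies to $f$, with $F_a,F_b$ replaced by their negatives. For a common $n$ we obtain
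$$f(\kappa-\tau^n)=\tilde f(\tau),\qquad g(\kappa-\tau^n)=\tilde g(\tau),$$
where $\tilde f$ and $\tilde g$ are meromorphic at $0$ and $\tilde f\not\equiv\tilde g$.

*Step 2: there are no poles.* For some integer $j\ge0$, we have $|\tilde f-\tilde g|\ge c\tau^j$ for small $\tau>0$. If $\tilde f$ or $\tilde g$ had a pole, (2.2) would give
$$|F_d(\kappa-\tau^n)|\ge c_d\,\tau^{j-(d-1)}$$
with $c_d>0$. This is unbounded for $d>j+1$, which is impossible for $d\in\mathcal D$. So both functions are analytic at $0$, with values $\alpha=\mathbb EX^\kappa\ge1$ and $\beta=\mathbb EY^\kappa\ge1$.

*Step 3: regularity extends to every $d$.* By the binomial theorem, the coefficient of $\tau^j$ in $\tilde f^d$ is $\alpha^dP_j(d)$ for all $d\ge1$, where $P_j$ is a polynomial. The coefficient in $\tilde g^d$ is likewise $\beta^dQ_j(d)$.

Regularity of $F_d$ means that $\tilde f^d-\tilde g^d$ contains only powers of $\tau^n$. Thus, whenever $n\nmid j$,
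$$\alpha^dP_j(d)=\beta^dQ_j(d)\qquad\text{for all }d\in\mathcal D.$$
If $\alpha=\beta$, this forces $P_j=Q_j$. If $\alpha>\beta$, then $P_j(d)\to0$ along $\mathcal D$, so $P_j=0$ and hence $Q_j=0$. The case $\alpha<\beta$ is symmetric. In each case the identity holds for every $d\ge1$.

In particular $F_1$ and $F_2$ are regular at $\kappa$. Then $f+g=F_2/F_1$ extends meromorphically to $\kappa$. It is bounded by Step 2, so it is regular there. This is the required contradiction. ∎

**Proof of Theorem 2.5.** For $\kappa<2$, apply Theorem 2.2. Now let $\kappa\ge2$ and $3/2\le s<2$. Since $1\le2s-2\le s$ and $m(s)\ge1$, Lyapunov's inequality gives $m(2s-2)\le m(s)$.

Applied to the product model with $p=2$, (2.1) gives $F_d(s)^2\le8\,\mathbb V_d^\star\,m(s)^d$. Together with (2.2), this yields
$$\mathbb V_d^\star\ge\tfrac18\{f(s)-g(s)\}^2\,m(s)^{d-2}.$$
So $\liminf(\mathbb V_d^\star)^{1/d}\ge m(s)$ whenever $f(s)\ne g(s)$. Let $s\uparrow2$ through such points. Then $m(s)\to m(2)$, whether finite or not. The matching upper bound is $\mathbb V_d^\star\le\mathbb V_d^{\rm ind}\le2m(2)^d$. ∎

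## S2 The exact gain

**Proof of Theorem 2.6(i).** Under (A), $m(2)>1$. For $k\le1$ it suffices to show that $\mathbb EX_dY_d=O(e^{-cd}m(2)^d)$, uniformly over couplings. For $k=0$ this is the Cauchy–Schwarz inequality.

For $k\ge1$, put $M=f(2)=g(2)$. If $k=1$, we may assume that $\Lambda_1'(0)>\theta_1>\theta_2>\Lambda_2'(0)$ for some $\theta_1,\theta_2$. Split according to whether $X_d<e^{d\theta_1}$, or $Y_d>e^{d\theta_2}$, or neither. Cauchy–Schwarz on the first two events gives
$$M^{-d}\,\mathbb EX_dY_d\le\mu_1^{*d}(-\infty,d\theta_1)^{1/2}+\mu_2^{*d}(d\theta_2,\infty)^{1/2}+e^{-d(\theta_1-\theta_2)}.$$
Each $\Lambda_i$ is finite near $0$, so Chernoff's bound makes the right side exponentially small.

If $k\ge2$, take $z=2+\mathrm i/\sqrt d$. Taylor expansion gives
$$|g(z)|^d=M^de^{-\sigma_2^2/2+o(1)},\qquad\frac{f(z)^d}{g(z)^d}=\exp\Big\{\frac{\mathrm i^k\Delta}{k!}\,d^{1-k/2}(1+o(1))\Big\}.$$
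Hence $|F_d(z)|\ge cM^dd^{1-k/2}$ for large $d$. By (2.1), $|F_d(z)|^2\le10\,\mathbb V_d^\star M^d$. Therefore $\mathbb V_d^\star\ge c'M^dd^{2-k}$. ∎

**Proof of Theorem 2.6(ii).** Let $\lambda$ be the common mean of $\mu_1$ and $\mu_2$. Put $x(u)=e^{d\lambda+u\sqrt d}$, $W_1=X_d$ and $W_2=Y_d$. Let $p_i$ be the density of $(S-d\lambda)/\sqrt d$ for $S\sim\mu_i^{*d}$, which is continuous for large $d$. Undoing the tilt gives
$$\mathbb P(W_i>x(u))=M^d\int_u^\infty\frac{p_i(v)}{x(v)^2}\,dv=\frac{M^d\,\bar p_i(u)}{2\sqrt d\,x(u)^2},\tag{S2.1}$$
where
$$\bar p_i(u)=\int_0^\infty e^{-t}\,p_i\Big(u+\frac t{2\sqrt d}\Big)\,dt .$$

We use the Edgeworth expansion for densities (Petrov 1975, Chapter VII, Theorem 15). Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and $H_j$ the probabilists' Hermite polynomials. Under our assumptions, for every $J$ and uniformly in $u$,
$$p_i(u)=\phi_{\sigma_i}(u)\Big\{1+\sum_{j=1}^Jd^{-j/2}P_{i,j}(u)\Big\}+o(d^{-J/2}).\tag{S2.2}$$
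The polynomial $P_{i,j}$ depends only on the cumulants of orders $2,\dots,j+2$. The last of these enters only through the term
$$\frac{\Lambda_i^{(j+2)}(0)}{(j+2)!\,\sigma_i^{j+2}}\,H_{j+2}(u/\sigma_i).$$

*Step 1: the sorted coupling on a window.* Let $R\ge1$, possibly depending on $d$. Suppose that $p_2/\bar p_2\to1$ uniformly on $[-2R,2R]$, and that $\log(\bar p_2/\bar p_1)$ is uniformly bounded on $[-R,R]$.

For $|u|\le R$, the sorted coupling pairs $X_d=x(u)$ with $Y_d=x(u)e^{\delta(u)}$, where $\delta(u)$ is the zero of
$$\delta\mapsto\log\frac{\mathbb P(Y_d>x(u)e^\delta)}{\mathbb P(X_d>x(u))}.$$
By (S2.1), this function equals $\log(\bar p_2/\bar p_1)(u)$ at $\delta=0$, and its derivative is $-2(p_2/\bar p_2)(u+\delta/\sqrt d)$. Hence, uniformly on $[-R,R]$,
$$\delta(u)=\big(\tfrac12+o(1)\big)\log\frac{\bar p_2(u)}{\bar p_1(u)}.\tag{S2.3}$$

By monotonicity, for large $d$, the event $X_d\notin[x(-R),x(R)]$ implies $Y_d\notin(x(-R/2),x(R/2))$. On that event we use $(X_d-Y_d)^2\le X_d^2+Y_d^2$. This gives
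$$0\le\frac{\mathbb V_d^\star}{M^d}-\int_{-R}^R(e^{\delta(u)}-1)^2p_1(u)\,du\le\int_{|u|\ge R/2}(p_1+p_2)\,du.\tag{S2.4}$$

*Step 2: the case $k=2$.* Fix $R$. By (S2.2), both $p_i$ and $\bar p_i$ tend uniformly to $\phi_{\sigma_i}$, so Step 1 applies. The integral over the window tends to $\int_{-R}^R(\sqrt{\phi_{\sigma_1}}-\sqrt{\phi_{\sigma_2}})^2$. The right side of (S2.4) is $O(R^{-2})$ by Chebyshev's inequality. Letting $R\to\infty$ gives
$$\frac{\mathbb V_d^\star}{M^d}\to2-2\sqrt{\frac{2\sigma_1\sigma_2}{\sigma_1^2+\sigma_2^2}}.$$
Since $\mathbb V_d^{\rm ind}\sim2M^d$, the claim follows.

*Step 3: the case $k\ge3$.* Take
$$R=\sigma\sqrt{8k\log d},\qquad c_d=\frac{\Delta\,d^{1-k/2}}{k!\,\sigma^k}.$$
By Chernoff's bound, the right side of (S2.4) is $O(d^{-k})=o(c_d^2)$.

On $|u|\le3R$, the density $\phi_\sigma$ is at least a fixed negative power of $d$, and each polynomial is at most a power of $\log d$. Also $P_{1,j}=P_{2,j}$ for $j<k-2$. Taking $J$ large in (S2.2) therefore gives, uniformly on this interval,
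$$p_i=\phi_\sigma\{1+O(d^{-1/3})\},\qquad p_1-p_2=c_d\,\phi_\sigma\{H_k(u/\sigma)+O(d^{-1/3})\}.$$

The same estimates hold for $\bar p_i$ on $|u|\le2R$. Indeed, the part $t>(\log d)^2$ of its defining integral is smaller than every power of $d$. On the remaining part, the shift of $u$ changes $\log\phi_\sigma$ and $H_k$ by $O(d^{-1/3})$.

So Step 1 applies, and (S2.3) becomes
$$\delta(u)=-\big(\tfrac12+o(1)\big)\,c_d\{H_k(u/\sigma)+o(1)\},$$
which tends to zero uniformly on the window. Since $\int H_k(u/\sigma)^2\phi_\sigma(u)\,du=k!$, (S2.4) yields $\mathbb V_d^\star\sim M^dc_d^2\,k!/4$. Therefore
$$G_d\sim\frac{8}{k!\,c_d^2}=\frac{8\,k!\,\sigma^{2k}}{\Delta^2}\,d^{\,k-2}.\qquad∎$$

## S3 Constructions

Any two laws on $(0,\infty)$ with mean one arise as laws of weights. If $Q_X,Q_Y$ are their quantile functions, take uniform proposals on $(0,1)$, $\pi=Q_Y$ and $\varphi=Q_X/Q_Y$. It therefore suffices to construct the laws.

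Under the sorted coupling, the events $\{X_d>x\}$ and $\{Y_d>x\}$ are nested. Hence
$$\mathbb V_d^\star\le\mathbb E|X_d^2-Y_d^2|=\int_0^\infty2x\,|\mathbb P(X_d>x)-\mathbb P(Y_d>x)|\,dx.\tag{S3.1}$$

**A common construction.** Fix $\gamma\in(1,2]$. Let $h\ne0$ be integrable on $(0,\infty)$ and orthogonal to $e^{-\gamma u}$ and $e^{-(\gamma-1)u}$. Let $\log B_1$ and $\log B_2$ have densities $c\,e^{-\gamma u}h_+(u)$ and $c\,e^{-\gamma u}h_-(u)$. The first orthogonality relation lets one constant $c$ normalize both. Then
$$\mathbb EB_1^z-\mathbb EB_2^z=c\int e^{(z-\gamma)u}h(u)\,du,\tag{S3.2}$$
so the second relation gives $\mathbb EB_1=\mathbb EB_2$.

For an independent integrable $T\ge1$, set
$$X=bTB_1,\qquad Y=bTB_2,$$
where $b$ makes both means one. Assumption (A) holds because (S3.2) is not identically zero.

For $D\ge1$, let $h_D$ be the component of $u^D$ in $L^2[0,1]$ orthogonal to
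$$1,\ u,\ \dots,\ u^{D-1},\ e^{-\gamma u},\ e^{-(\gamma-1)u},$$
extended by zero. It is bounded, and $\int u^Dh_D>0$ by linear independence. With $h=h_D$, (S3.2) vanishes to order exactly $D$ at $z=\gamma$.

**Proof of Theorem 2.7(a).** Take $\gamma=2$, $T=1$ and $h=h_k$. The weights lie in $[b,be]$, each $\mu_i$ has a bounded density, and $f-g$ vanishes to order exactly $k$ at $2$. ∎

**Proof of Theorem 2.4.** Take $\gamma=\kappa$ and $\mathbb P(T>t)=t^{-\kappa}$ for $t\ge1$. Both weights then have tail index $\kappa$ and an infinite moment of order $\kappa$.

A sum of $d$ independent copies of $\log T$ exceeds $v\ge0$ with probability $e^{-\kappa v}P(v)$, where $P(v)=\sum_{j<d}(\kappa v)^j/j!$. Put
$$\nu_d=c^d(h_+^{*d}-h_-^{*d})=c^d\,h*\sum_{j=0}^{d-1}h_+^{*j}*h_-^{*(d-1-j)}$$
and
$$E_d(y)=e^{\kappa y}\{\mathbb P(X_d>b^de^y)-\mathbb P(Y_d>b^de^y)\}.$$
Conditioning on the factors $B_i$ gives
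$$E_d(y)=\int_{u\le y}P(y-u)\,\nu_d(u)\,du+\int_{u>y}e^{-\kappa(u-y)}\nu_d(u)\,du.$$
Suppose $h$ has finite absolute moments of all orders and annihilates the polynomials of degree below $d$. Then the same is true of $\nu_d$, and so
$$E_d(y)=\int_{u>y}\{e^{-\kappa(u-y)}-P(y-u)\}\,\nu_d(u)\,du.\tag{S3.3}$$

(a) Take $h=h_D$. For $d\le D$, (S3.3) vanishes when $y\ge d$, because $\nu_d$ is supported in $[0,d]$. The two laws then agree above $(be)^d$, and the sorted coupling has $|X_d-Y_d|\le(be)^d$.

As $s\uparrow\kappa$, we have $m(s)\asymp(\kappa-s)^{-1}$ and $|f(s)-g(s)|\asymp(\kappa-s)^{D-1}$. For $d>D$, (2.2) shows that $F_d$ is unbounded near $\kappa$. Proposition 2.1(ii) then gives $\mathbb V_d^\star=\infty$.

(b) Take $\kappa=2$. Stieltjes' functions
$$u^{-1}e^{-(\log u)^2/2}\sin(2\pi n\log u),\qquad n=1,2,3,$$
are linearly independent and have finite absolute moments of all orders. They annihilate every $u^j$ with integer $j\ge0$, since the substitution $\log u=w+j$ makes the integrand odd in $w$.

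Some nonzero linear combination $h$ of them is also orthogonal to $e^{-2u}$ and $e^{-u}$. For this $h$, (S3.3) holds for every $d$. Thus, for $y\ge1$,
$$|E_d(y)|\le C_d\int_y^\infty u^{d-1}|\nu_d(u)|\,du\le C_d'\,y^{-2}.$$
The bound (S3.1) equals $2b^{2d}\int_{\mathbb R}|E_d(y)|\,dy$. Since also $|E_d(y)|\le e^{2y}$, it is finite. ∎

**Proof of Theorem 2.7(b).** Put $\eta_d=d^{-1/2}+\sup_{j\ge d}|\epsilon_j|$, which decreases to zero. Choose a finite random variable $L\ge1$ with $\mathbb P(L>de^d)\ge\eta_d$ for all large $d$. Let $\nu$ be the law of $LU$, where $U$ is an independent uniform variable on $[0,1]$.

Take $\gamma=2$ and $h=h_1$, and let $\log T$ have law proportional to $e^{-2u}\nu(du)$. Then $f(2)=g(2)=M\in(1,\infty)$.

Up to a common shift, $\mu_i^{*d}$ is the law of $\sum_{j\le d}L_jU_j+\beta_i$, where $\beta_i\in[0,d]$ is independent of the sum. Condition on everything except the $U_j$ attached to a largest $L_j$. The two laws become uniform on intervals of length $\max_jL_j$, displaced by at most $d$. So their total variation distance satisfies
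$$\mathrm{TV}\le\mathbb E\min\{1,d/\max_jL_j\}\le(1-\eta_d)^d+e^{-d}\le2e^{-\eta_dd}$$
for large $d$. By (S3.1) and Fubini's theorem,
$$\mathbb V_d^\star\le\int x^2\,|\mathbb P_{X_d}-\mathbb P_{Y_d}|(dx)=2M^d\,\mathrm{TV}.$$
Hence $G_d\ge(\tfrac12-o(1))e^{\eta_dd}\ge e^{\epsilon_dd}$ for large $d$. ∎

## S4 Gaussian couplings and Gaussian models

**Proof of Theorem 3.1.** Write $X_d=\prod_ja(Z_j)$ and $Y_d=\prod_jb(Z_j')$, and put
$$\rho=\frac{\mathbb EX_dY_d}{\{f(2)g(2)\}^{d/2}}\in[0,1].$$
Then $\mathbb E(X_d-Y_d)^2\ge(1-\rho)\mathbb V_d^{\rm ind}$. Since $\rho$ is linear in the coupling, it suffices to prove $\rho\le2e^{-cd}$ uniformly over single Gaussian couplings.

Let $\mathbb P_1$ and $\mathbb P_2$ be the coupling tilted by $X_d^2$ and by $Y_d^2$. For every event $A$, Cauchy–Schwarz gives
$$\rho=\int\sqrt{d\mathbb P_1\,d\mathbb P_2}\le\mathbb P_1(A)^{1/2}+\mathbb P_2(A^c)^{1/2}.\tag{S4.1}$$

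Let $\alpha$ and $\beta$ be the standard normal law tilted by $a^2$ and by $b^2$. Under $\mathbb P_2$, $Z'\sim\beta^{\otimes d}$. Under $\mathbb P_1$, $Z\sim\alpha^{\otimes d}$ and
$$Z'=SZ+(I_d-SS^{\mathsf T})^{1/2}\xi,$$
where $S$ is the cross-covariance matrix and $\xi$ is an independent standard normal vector. This is a 1-Lipschitz function of $(Z,\xi)$.

Bounded perturbations of the normal law satisfy a logarithmic Sobolev inequality, which passes to products and implies Gaussian concentration (Ledoux 2001, Chapter 5). So there is $c_1>0$, independent of $d$ and $S$, such that for every 1-Lipschitz $\Psi$ and $t\ge0$,
$$\mathbb P_i\{\Psi(Z')-\mathbb E_i\Psi(Z')\ge t\}\le e^{-c_1t^2},\qquad i=1,2.\tag{S4.2}$$

Let $\mathcal K_\alpha$ be the set of laws of
$$\sum_ls_l\zeta_l+(1-|s|^2)^{1/2}\xi_1,$$
where $s$ is a finite vector with $|s|\le1$ and the $\zeta_l$ are i.i.d. from $\alpha$, independent of $\xi_1$. Let $\omega$ be the 1-Wasserstein distance from $\beta$ to $\mathcal K_\alpha$.

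Under $\mathbb P_1$, each $Z_j'$ has a law in $\mathcal K_\alpha$. Kantorovich duality gives 1-Lipschitz functions $\psi_j$ with $\mathbb E_1\psi_j(Z_j')-\mathbb E_2\psi_j(Z_j')\ge\omega$. The function $\Psi(z)=d^{-1/2}\sum_j\psi_j(z_j)$ is 1-Lipschitz, and its two means differ by at least $\omega\sqrt d$. Let $A$ be the event that $\Psi(Z')$ is below their midpoint. Then (S4.1) and (S4.2) give
$$\rho\le2e^{-c_1\omega^2d/8}.$$
By symmetry, the same bound holds with the distance $\omega'$ from $\alpha$ to $\mathcal K_\beta$.

It remains to exclude $\omega=\omega'=0$. We use a cumulant comparison familiar from blind deconvolution (Donoho 1981). For $n\ge2$, let $C_n$ denote the $n$th cumulant minus that of the standard normal law.

The centered laws in $\mathcal K_\alpha$ are uniformly sub-Gaussian. So if $\omega=0$, all cumulants converge along a sequence in $\mathcal K_\alpha$ tending to $\beta$:
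$$C_n(\alpha)\sum_ls_l^n\to C_n(\beta).$$
Thus $|C_n(\beta)|\le|C_n(\alpha)|$, and $\omega'=0$ gives equality. Since $\sum_l s_l^2\ge0$, we also get $C_2(\beta)=C_2(\alpha)$.

If $C_n(\alpha)\ne0$ for some $n\ge3$, then $|\sum_ls_l^n|\to1$, which forces $\max_l|s_l|\to1$. Along a subsequence, $\sum_ls_l^j\to\epsilon^j$ for one sign $\epsilon$ and all $j\ge2$. If there is no such $n$, both laws are Gaussian with the same variance. Sub-Gaussian laws are determined by their cumulants, so in either case $\beta$ is a translate of $\alpha$ or of its reflection.

Both densities lie within constant factors of the standard normal density, so the translation is zero. Then $b(z)$ is proportional to $a(\pm z)$ almost everywhere. Both have mean one, so $X$ and $Y$ have the same law. This contradicts (A). ∎

**Proof of Theorem 3.2.** By symmetry, let $i=1$. In the stated coordinates,
$$\log X=c_0+\sum_j\big(b_jx_j+\tfrac12a_jx_j^2\big),\qquad a_j=1-1/\lambda_j,\quad b_j=\theta_j/\lambda_j.$$
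So $X$ has tail index $\kappa_1=1/\max_ja_j\in(1,2)$, and
$$f(s)=e^{c_0s}\prod_j(1-a_js)^{-1/2}\exp\frac{b_j^2s^2}{2(1-a_js)},\qquad0<s<\kappa_1.\tag{S4.3}$$
The transform $g$ has the same form. Hence $R_1=f'/f$ and $R_2=g'/g$ are rational functions.

For $a\ne0$, the residue of $R_1$ at $1/a$ is $-\tfrac12\#\{j:a_j=a\}$. Equal laws therefore force equal eigenvalues. They also give $\mathbb V^\star=0$, through the sorted coupling.

Now assume (A), and suppose that some coupling has finite variance. By the triangle inequality, $Y$ has all moments of order below $\kappa_1$, so $\kappa=\kappa_1$. By Proposition 2.1(ii), $F=f-g$ is regular at $\kappa$.

Since $f(1)=g(1)$ and $f\not\equiv g$, we have $R_1\not\equiv R_2$. Therefore
$$f=\frac{F'-R_2F}{R_1-R_2}$$
extends meromorphically to $\kappa$. It follows that $f(s)\sim C(\kappa-s)^{-j}$ as $s\uparrow\kappa$, for some integer $j$ and $C>0$.

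This contradicts (S4.3). If $\theta_l\ne0$ for some $l$ with $\lambda_l=\lambda_{\max}$, then $f$ grows faster than every power. Otherwise $f(s)\asymp(\kappa-s)^{-r/2}$, where the multiplicity $r$ of $\lambda_{\max}$ is odd. ∎
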